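\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Cb}{\mathfrak{C}_b(E)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ups}{\upsilon}

\title{Sharp uniform stability of empirical processes of stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $m_n$ be the empirical distributions of a stationary, possibly non-ergodic, sequence in a Polish space, and let $\tau$ be a $\psi$-weakly continuous functional. For uniformly continuous $\tau$, Fern\'andez, Ferri and V\'azquez bounded the limit superior of the Prohorov distance between the laws of $\tau(m_n)$ before and after a fixed transformation of the data. We allow arbitrary stationary perturbations, which may vary with $n$, and compute the worst case exactly: the possible limit laws of $m_n$ form an interval of the convex order. In $\mathbb{R}^d$ we then replace the limit superior by a bound on the whole sequence $(\tau(m_n))_{n\geq1}$, and we determine the admissible size of the perturbation up to a constant factor. For Lipschitz $\tau$, a perturbation of size $\eps$ has an effect of order $\eps^{1/5}$ under a first moment bound on $\psi$, and of order $\eps^{1/4}$ under a second moment bound. Both exponents are optimal in every dimension. No mixing is assumed.
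\end{abstract}

\maketitle

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be observations in a Polish space $E$ whose joint law $P$ is stationary, and write $m_n\triangleq n^{-1}\sum_{i\leq n}\delta_{\xi_i}$. A statistic $\tau$, for instance a law-invariant risk measure, yields the estimators $\tau_n\triangleq\tau(m_n)$. Since $P$ is only a model of the data, one wants to know how far the laws of these estimators move when $P$ is perturbed.

Fern\'andez, Ferri and V\'azquez \cite{ffv} proved that, for an integrable gauge function $\psi$, the measures $m_n$ converge almost surely in the $\psi$-weak topology to a \emph{canonical random measure} $\ups$. Their stability theorem \cite[Theorem 2]{ffv} concerns the law $P_\theta$ of the transformed data $\theta(\xi_1),\theta(\xi_2),\dots$ If $\tau$ has modulus of continuity $\kappa$, then
\begin{equation}\label{eq:ffv}
\limsup_{n\to\infty}\ \pi(P\circ\tau_n^{-1},P_\theta\circ\tau_n^{-1})\leq\kappa(\Vert\theta\Vert_{P,\kappa}),
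\end{equation}
where $\pi$ is the Prohorov distance and $\Vert\theta\Vert_{P,\kappa}$ measures the effect of $\theta$ on $\ups$. The sample size from which this bound becomes effective depends on $\theta$. For that reason \eqref{eq:ffv} does not give \emph{qualitative robustness} in the sense of Hampel \cite{hamp}, which asks for one bound that covers all sample sizes and all small perturbations.

For independent data, qualitative robustness in the $\psi$-weak topology is due to Kr\"atschmer et al.\ \cite{ksz14,ksz17}. Z\"ahle \cite{z15,z16} extended it to classes of laws whose strong mixing coefficients decay uniformly, or locally uniformly. Hampel-type theorems for ergodic sequences go back to Papantoni-Kazakos and Gray \cite{pg} and Cox \cite{cox}. Boente et al.\ \cite{bfy} and Strohriegl and Hable \cite{sh} treat more general processes. The neighbourhoods used in \cite{bfy,pg,sh} compare samples of arbitrarily large length.

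Theorem \ref{th:exact} of Section \ref{sec:stab} extends \eqref{eq:ffv} to every $\psi$-continuous statistic and to stationary perturbations that vary with $n$, with a bound that is always attained. It rests on Theorem \ref{th:interval}, which describes all the limit laws of $m_n$ under such perturbations. Corollary \ref{co:hampel} derives necessary and sufficient conditions for qualitative robustness at an arbitrary stationary law. We claim no priority for its ergodic case, which is close in spirit to the works just cited.

Our main results are Theorems \ref{th:uniform} and \ref{th:sharp}, where $E=\mathbb{R}^d$. To describe them, let $\tau$ be $1$-Lipschitz and consider stationary laws under which $\E\psi(\xi_1)^q\leq K$, for some $q\geq1$. Suppose that the laws of $\ups$ under $P$ and $Q$ are $\eps$-close, and that so are the laws of the first $n_0$ observations, where $n_0$ depends only on $P$ and $\eps$. Then
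\begin{equation}\label{eq:intro}
\sup_{n\geq1}\ \pi(P\circ\tau_n^{-1},Q\circ\tau_n^{-1})\leq C\eps^{\gamma},\qquad \gamma\triangleq\min\Big\{\frac14,\frac{q}{3q+2}\Big\}.
\end{equation}
In fact a single coupling of $P$ and $Q$ keeps the two sequences of estimators close for all $n$ simultaneously. The exponent $\gamma$ does not depend on $d$, and it cannot be improved even for the perturbations $Q=P_\theta$ of \cite{ffv}. We obtain matching bounds for every concave modulus $\kappa$. We know of no earlier estimate of this kind for general stationary sequences.

Sections \ref{sec:back} and \ref{sec:setup} contain the tools and the notation. Section \ref{sec:cons} studies the convergence of $m_n$ when the law of the data varies, and Section \ref{sec:stab} applies the results to the estimators.

\section{Background}\label{sec:back}

Fix a consistent metric on the Polish space $E$ and a continuous gauge $\psi:E\to[1,\infty)$. Let $\M_1(E)$ be the space of laws on $E$ with the weak topology, let $\Cb$ be the space of bounded continuous functions, and write $\mu f\triangleq\int f\,d\mu$. Set
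\[
\M\triangleq\{\mu\in\M_1(E):\mu\psi<\infty\},\qquad d_\psi(\mu,\nu)\triangleq\pi(\mu,\nu)+|\mu\psi-\nu\psi|.
\]
The metric $d_\psi$ induces the \emph{$\psi$-weak topology}, in which $\mu_j\to\mu$ if and only if $\mu_jf\to\mu f$ for all continuous $f$ with $f/\psi$ bounded. The space $\M$ is Polish, and its Borel $\sigma$-algebra is generated by the maps $\mu\mapsto\mu f$, $f\in\Cb$; see \cite[Section 2]{ffv}.

On any metric space, $\pi(\mu,\nu)$ denotes the infimum of the $r>0$ such that $\mu(B)\leq\nu(B^r)+r$ for all Borel sets $B$, where $B^r$ is the open $r$-hull. For laws on $\M$ the underlying metric is $d_\psi$. We often use \emph{Strassen's theorem} (\cite{str}, \cite[\S11.6]{dud}): two laws on a Polish space satisfy $\pi\leq\eps$ if and only if they have a coupling under which the distance exceeds $\eps$ with probability at most $\eps$.

\subsection{The convex order}

\begin{definition}
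Two random elements $M,N$ of $\M_1(E)$ form a \emph{martingale pair} if $\E[Nf\,|\,M]=Mf$ a.s.\ for all $f\in\Cb$. For laws $\Lambda,\Pi$ on $\M_1(E)$, we write $\Lambda\preceq\Pi$ if there is a martingale pair with $M\sim\Lambda$ and $N\sim\Pi$.
\end{definition}

This is the coupling form of the classical convex order, cf.\ \cite{str}. By a monotone class argument, a martingale pair satisfies
\begin{equation}\label{eq:mart}
\E\int F(M,x)\,N(dx)=\E\int F(M,x)\,M(dx)\qquad\text{for all Borel }F\geq0.
\end{equation}
In particular, $\Lambda$ and $\Pi$ have the same \emph{barycentre} $\int\mu\,\Lambda(d\mu)$.

\begin{lemma}\label{le:order}
{\rm(i)} The relation $\preceq$ is preserved under weak limits.

{\rm(ii)} If $\Lambda\preceq\Pi$ and $\Pi\preceq\Lambda$, then $\Lambda=\Pi$.

{\rm(iii)} A sequence of laws $\Lambda_j$ whose barycentres $b_j$ converge in $\M$ is tight on $\M$.
\end{lemma}
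\begin{proof}
(i) The joint laws of the martingale pairs are tight. For bounded continuous $F$ and $f$, the identity $\E[F(M)(Nf-Mf)]=0$ passes to any limit point.

(ii) A martingale pair satisfies $\E(Nf-Mf)^2=\E(Nf)^2-\E(Mf)^2$. If both relations hold, the right-hand side vanishes for all $f\in\Cb$, so $M=N$ a.s.

(iii) The finite measures $\psi\,db_j$ converge weakly and so are uniformly tight. Given $r>0$, choose compact sets $K_i$ with $b_j(\psi1_{K_i^c})\leq r4^{-i}$ for all $i,j\geq1$. The set $\{\mu:\mu(\psi1_{K_i^c})\leq2^{-i}\text{ for all }i\}$ is tight and integrates $\psi$ uniformly, so it is relatively compact in $\M$. By Markov's inequality its $\Lambda_j$-measure is at least $1-r$.
\end{proof}

\subsection{Smoothed entropy}
Our quantitative results assume that
\begin{equation}\tag{E}\label{eq:E}
E=\mathbb{R}^d\text{ with the Euclidean metric, and }\psi(x)\geq|x|^p\text{ for some }p>0.
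\end{equation}
In this subsection \eqref{eq:E} is in force, and the constants $c,C>0$ depend only on $d$ and $p$. Fix $\alpha\in(0,1]$ and put
\[
\varphi(y)\triangleq(2\alpha)^{-d}e^{-(|y_1|+\dots+|y_d|)/\alpha},\qquad\varphi_x\triangleq\varphi(\cdot-x),\qquad\varphi_\mu\triangleq\varphi*\mu.
\]
Let $H(f|g)\triangleq\int f\log(f/g)$ be the relative entropy of two probability densities.

The next estimate shows that the two members of a martingale pair are close as soon as their laws are. On the real line, Jourdain and Margheriti \cite{jm} construct \emph{some} martingale coupling of small cost. Here the coupling is given and takes values in $\M$.

\begin{proposition}\label{pr:entropy}
Let $M\sim\Lambda$ and $N\sim\Pi$ form a martingale pair with $\E M\psi\leq K$. If $\eps\in(0,1/2]$ and $\pi(\Lambda,\Pi)\leq\eps$, then
\[
\E H(\varphi_N|\varphi_M)\leq C\eps\big(\alpha^{-1}+\log(K/\eps)\big).
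\]
\end{proposition}

The proof uses the mutual information $J(\mu)\triangleq\int H(\varphi_x|\varphi_\mu)\,\mu(dx)$. For every probability density $g$, the chain rule for relative entropy gives
\begin{equation}\label{eq:chain}
\int H(\varphi_x|g)\,\mu(dx)=J(\mu)+H(\varphi_\mu|g)\geq J(\mu).
\end{equation}
We also note that, for a random variable $Z\geq1$ and an event $F$ of probability at most $\eps\leq1$,
\begin{equation}\label{eq:log}
\E[1_F\log Z]\leq\eps+\eps\log(\E Z/\eps).
\end{equation}
This follows from $\log Z\leq Z/t+\log t$ with $t=\E Z/\eps$. In part (iii) below, the idea of comparing entropies through a coupling and a regular log-density comes from Polyanskiy and Wu \cite{pw}.

\begin{lemma}\label{le:J}
Let $\mu,\nu\in\M$ and $\eps\in(0,1/2]$.

{\rm(i)} If $\pi(\mu,\nu)>\alpha$, then $H(\varphi_\mu|\varphi_\nu)\geq c\alpha^2$.

{\rm(ii)} $0\leq J(\mu)\leq C(\alpha^{-1}+\log\mu\psi)$.

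{\rm(iii)} If $\pi(\mu,\nu)\leq\eps$, then $J(\mu)\leq J(\nu)+C\eps\big(\alpha^{-1}+\log(\mu\psi/\eps)\big)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{le:J}]
(i) Choose $B$ with $\mu(B)>\nu(B^\alpha)+\alpha$. Mollifying the indicator of $B^{\alpha/2}$ at scale $\alpha/2$, we get a smooth $f$ with $1_B\leq f\leq1_{B^\alpha}$ whose derivatives of order $s\leq2d$ are bounded by $C\alpha^{-s}$. Thus $u\triangleq\prod_{i\leq d}(1-\alpha^2\partial_i^2)f$ is bounded by $C$. The kernel $\varphi$ is an even fundamental solution of this differential operator, so $f=\varphi*u$ and
\[
\alpha<\mu f-\nu f=\int u\,(\varphi_\mu-\varphi_\nu)\leq C\Vert\varphi_\mu-\varphi_\nu\Vert_1.
\]
Now apply Pinsker's inequality $\Vert\varphi_\mu-\varphi_\nu\Vert_1^2\leq2H(\varphi_\mu|\varphi_\nu)$.

(ii) Let $g_0$ be the probability density proportional to $(1+|y|)^{-d-1}$. We have $\varphi\leq(2\alpha)^{-d}$, $1+|x+z|\leq2\psi(x)^{1/p}(1+|z|)$ and $\int|z|\varphi(z)\,dz\leq d$. Therefore
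\begin{equation}\label{eq:g0}
H(\varphi_x|g_0)\leq C(\alpha^{-1}+\log\psi(x)).
\end{equation}
The claim follows from \eqref{eq:chain} and Jensen's inequality.

(iii) The function $\log\varphi$ is $\sqrt d/\alpha$-Lipschitz, hence so is $\log\varphi_\nu$, and hence so is the non-negative function
\[
h(x)\triangleq H(\varphi_x|\varphi_\nu)=\int\varphi\log\varphi-\int\varphi(z)\log\varphi_\nu(x+z)\,dz.
\]
For $g\triangleq(1-\eps)\varphi_\nu+\eps g_0$ we have the two bounds
\[
H(\varphi_x|g)\leq h(x)+2\eps,\qquad H(\varphi_x|g)\leq H(\varphi_x|g_0)+\log(1/\eps).
\]
Couple $X\sim\mu$ and $Y\sim\nu$ so that $F\triangleq\{|X-Y|>\eps\}$ has probability at most $\eps$. Use the first bound off $F$ and the second on $F$. By \eqref{eq:chain} and \eqref{eq:g0},
\[
J(\mu)\leq\E H(\varphi_X|g)\leq\E h(Y)+C\eps/\alpha+\eps\log(1/\eps)+C\,\E[1_F\log\psi(X)].
\]
Since $\E h(Y)=J(\nu)$, we conclude by \eqref{eq:log}.
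\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:entropy}]
By \eqref{eq:mart} and \eqref{eq:chain},
\[
\E J(M)=\E\int H(\varphi_x|\varphi_M)\,N(dx)=\E J(N)+\E H(\varphi_N|\varphi_M),
\]
and the left-hand side is finite by Lemma \ref{le:J}(ii). The difference $\E J(M)-\E J(N)$ depends only on $\Lambda$ and $\Pi$. We may therefore compute it with another coupling $(M',N')$, for which $d_\psi(M',N')\leq\eps$ off an event $F$ of probability at most $\eps$. Applying Lemma \ref{le:J}(iii) off $F$ and Lemma \ref{le:J}(ii) on $F$, we bound the difference by
\[
C\eps\big(\alpha^{-1}+\E\log(M'\psi/\eps)\big)+C\,\E\big[1_F(\alpha^{-1}+\log M'\psi)\big].
\]
Jensen's inequality and \eqref{eq:log} finish the proof.
\end{proof}

\section{Setup}\label{sec:setup}

Let $\Omega\triangleq E^{\mathbb N}$, with coordinates $\xi_i$, shift $\Sigma$ and shift-invariant $\sigma$-algebra $\mathscr I$. Each $m_n$ is a continuous map from $\Omega$ to $\M$. Probabilities on auxiliary spaces are written $\Pr$.

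\smallskip\noindent\emph{Stationary laws.} Let $\St$ be the set of $\Sigma$-invariant laws $Q$ on $\Omega$ with $\E_Q\psi(\xi_1)<\infty$. For $q,K\geq1$, let $\St_{q,K}$ be the subset on which $\E_Q\psi(\xi_1)^q\leq K$.

\smallskip\noindent\emph{Canonical random measure.} Define $\ups(\omega)$ as the limit of $m_n(\omega)$ in $\M$ when it exists, and as a fixed measure otherwise. Then $\ups$ is Borel and $\ups\circ\Sigma=\ups$. By \cite[Theorem 1]{ffv}, under every $Q\in\St$ the limit exists a.s.\ and is a version of $Q[\xi_1\in\cdot\,|\mathscr I]$. Put
\[
L_n(Q)\triangleq Q\circ m_n^{-1},\qquad L_\infty(Q)\triangleq Q\circ\ups^{-1}.
\]
For $Q\in\St$ we thus have $L_n(Q)\to L_\infty(Q)$. Moreover, $\E_Q[f(\xi_i)|\mathscr I]=\ups f$ for all $i$, so $(\ups,m_n)$ is a martingale pair.

\smallskip\noindent\emph{Closeness of models.} For laws on $\Omega$ under which $\psi(\xi_1)$ is integrable, $Q_j\to R$ means that the finite-dimensional distributions converge weakly and that $\E_{Q_j}\psi(\xi_1)\to\E_R\psi(\xi_1)$. In that case $L_k(Q_j)\to L_k(R)$ for every finite $k$. Under \eqref{eq:E}, let $\pi_n(P,Q)$ be the Prohorov distance between the two laws of $(\xi_1,\dots,\xi_n)$ for the metric $\max_{i\leq n}(|x_i-y_i|+|\psi(x_i)-\psi(y_i)|)$. For fixed $n$, it tends to zero as $Q\to P$.

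\smallskip\noindent\emph{Statistics.} Let $T$ be a Polish space with consistent metric $d_T$. A statistic $\tau:\M\to T$ is \emph{$\psi$-continuous} if it is continuous for $d_\psi$. A \emph{modulus} is a continuous, strictly increasing function $\kappa$ on $[0,\infty)$ with $\kappa(0)=0$. We say that $\tau$ has modulus $\kappa$ if $d_T(\tau(\mu),\tau(\nu))\leq\kappa(d_\psi(\mu,\nu))$ for all $\mu,\nu$.

\smallskip\noindent\emph{Transformed data.} Let $\theta:E\to E$ be Borel and suppose that $P,P_\theta\in\St$. By the ergodic theorem, the empirical measures of the transformed data converge $P$-a.s.\ to $\ups\circ\theta^{-1}$, which therefore has law $L_\infty(P_\theta)$. The quantity in \eqref{eq:ffv} is
\[
\Vert\theta\Vert_{P,\kappa}\triangleq\inf\big\{\alpha>0:P\{d_\psi(\ups,\ups\circ\theta^{-1})>\alpha\}\leq\kappa(\alpha)\big\}.
\]
We write $\Vert\theta\Vert_P$ when $\kappa$ is the identity. Note that $\pi(L_\infty(P),L_\infty(P_\theta))\leq\Vert\theta\Vert_P$.

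\section{Consistency}\label{sec:cons}

We first let the law of the data and the sample size vary together. Here $E$ is any Polish space.

\begin{theorem}\label{th:interval}
Let $R\in\St$ and $\Pi\triangleq L_\infty(R)$.

{\rm(i)} If $Q_j\to R$ in $\St$ and $n_j\to\infty$, then the sequences $L_\infty(Q_j)$ and $L_{n_j}(Q_j)$ are tight on $\M$, and every joint limit point $(\Gamma,\Lambda)$ satisfies $\Gamma\preceq\Lambda\preceq\Pi$.

{\rm(ii)} Conversely, if $\Gamma\preceq\Lambda\preceq\Pi$, then there are $Q_n\to R$ in $\St$ with $L_\infty(Q_n)=\Gamma$ for all $n$ and $L_n(Q_n)\to\Lambda$. They can be chosen with the same one-dimensional marginal as $R$, and with finite-dimensional distributions converging in total variation.
\end{theorem}

The relation $\Lambda\preceq\Pi$ holds even for non-stationary data, and we prove it in that form.

\begin{proposition}\label{pr:upper}
Let $Q_j$ be laws on $\Omega$, let $n_j\to\infty$, and suppose that
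\[
\bar Q_j\triangleq\frac1{n_j}\sum_{i=0}^{n_j-1}Q_j\circ\Sigma^{-i}\longrightarrow R\in\St.
\]
Then $L_{n_j}(Q_j)$ is tight on $\M$, and every limit point $\Lambda$ satisfies $\Lambda\preceq L_\infty(R)$.
\end{proposition}
\begin{proof}
The barycentre of $L_{n_j}(Q_j)$ is the first marginal of $\bar Q_j$, so tightness follows from Lemma \ref{le:order}(iii). Fix $k$. Draw the data from $Q_j$, and independently draw $U$ uniformly from $\{0,\dots,n_j-1\}$. Then
\[
M\triangleq\frac1{n_j}\sum_{i=0}^{n_j-1}m_k\circ\Sigma^i=\frac1k\sum_{i=0}^{k-1}m_{n_j}\circ\Sigma^i,\qquad N\triangleq m_k\circ\Sigma^U
\]
form a martingale pair, with $N\sim L_k(\bar Q_j)$ and $\pi(M,m_{n_j})\leq k/n_j$. Lemma \ref{le:order}(i), on $\M_1(E)$, gives $\Lambda\preceq L_k(R)$. Let $k\to\infty$ and apply it again.
\end{proof}

For the converse we use, at two time scales, the classical device of concatenating independent blocks and shifting at random; see Parthasarathy \cite{par}.

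\begin{proof}[Proof of Theorem \ref{th:interval}]
(i) Here $\bar Q_j=Q_j$ and $L_\infty(Q_j)\preceq L_{n_j}(Q_j)$. Apply Proposition \ref{pr:upper} and Lemma \ref{le:order}.

(ii) The laws $\Gamma$ and $\Lambda$ have the same barycentre as $\Pi$, so they are carried by $\M$. Disintegrate martingale pairs for $\Gamma\preceq\Lambda$ and $\Lambda\preceq\Pi$ with respect to their first members, and call the resulting kernels $V$ and $W$. Since $\ups$ is invariant, for $\Pi$-almost every $\nu$ the law $R[\,\cdot\,|\ups=\nu]$ is stationary with marginal $\nu$. Hence
\[
S_\mu\triangleq\int R[\,\cdot\,|\ups=\nu]\,W(\mu,d\nu)
\]
is stationary with marginal $\mu$ for $\Lambda$-almost every $\mu$, and $\int S_\mu\,\Lambda(d\mu)=R$.

Given $n$, put $a\triangleq\lceil\sqrt n\rceil$. Draw $G\sim\Gamma$ and, given $G$, draw $M_0,M_1,\dots$ independently from $V(G,\cdot)$. Given all of these, draw independently, for each $i$, $n$ independent \emph{blocks} distributed as $(\xi_1,\dots,\xi_a)$ under $S_{M_i}$. Their concatenation, of length $an$, is the $i$-th \emph{epoch}. Concatenate the epochs and delete the first $U$ terms, where $U$ is uniform on $\{0,\dots,an-1\}$ and independent of everything else. Let $Q_n$ be the law of the resulting sequence.

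Given $G$, the epochs are i.i.d.\ and each term has law $G$. It follows that $Q_n$ is stationary and has the same marginal as $R$. The strong law of large numbers, applied to $\psi$ and to a countable convergence-determining subset of $\Cb$, shows that $\ups=G$ a.s. Thus $L_\infty(Q_n)=\Gamma$.

Unconditionally, each block is distributed as $(\xi_1,\dots,\xi_a)$ under $R$. The first $k$ terms lie in one block on an event that depends only on $U$ and has probability at least $1-k/a$. So the $k$-dimensional marginals of $Q_n$ and $R$ are within $k/a$ in total variation.

Similarly, with probability at least $1-1/a$ the first $n$ terms lie in epoch $0$. On this event, given $U$ and $M_0$, the variable $m_nf$ has mean $M_0f$ for $f\in\Cb$. Its variance is at most $a\Vert f\Vert_\infty^2/n$, because the blocks are independent and have length $a$. Hence $m_nf-M_0f\to0$ in probability, where $M_0\sim\Lambda$. The sequence $L_n(Q_n)$ is tight on $\M$ by Lemma \ref{le:order}(iii), and we have shown that every limit point agrees with $\Lambda$ on the vectors $(\mu f_1,\dots,\mu f_r)$, $f_i\in\Cb$. Therefore $L_n(Q_n)\to\Lambda$.
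\end{proof}

\begin{remark}[Mixing]
Suppose that under $Q_j$ the coordinates have a common law $\mu_j$, that $\mu_j\to\mu$ in $\M$, and that the strong mixing coefficients are bounded by numbers $r_h\to0$ not depending on $j$. The laws $\bar Q_j$ are tight. Each limit point $R$ is stationary with marginal $\mu$, and satisfies $|\mathrm{Cov}_R(f(\xi_1),f(\xi_{1+h}))|\leq4\Vert f\Vert_\infty^2r_h$ for $f\in\Cb$. Thus $\ups=\mu$ $R$-a.s., and Proposition \ref{pr:upper} gives $m_{n_j}\to\mu$ in probability. The $\psi$-weak setting of \cite{z15} therefore falls under the case where $L_\infty(R)$ is a point mass.
\end{remark}

We next give a quantitative form of \cite[Theorem 1]{ffv}. For $\alpha,\beta\in(0,1]$ and $q\geq1$, put
\[
\Phi(\alpha,\beta)\triangleq\alpha^2\beta\,\min\{\alpha,\beta^{2/q}\}.
\]
Note that $\Phi(\alpha/t,\beta/t)\geq t^{-5}\Phi(\alpha,\beta)$ for $t\geq1$. The following theorem turns closeness \emph{in law} at one sample size into closeness \emph{along the path} at all much larger sizes. A related principle is due to Avigad et al.\ \cite{agt}, who compute a rate in the mean ergodic theorem using the norm of the limit.

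\begin{theorem}\label{th:rate}
Assume \eqref{eq:E}. There is $c>0$, depending only on $d,p,q,K$, with the following property. Let $Q\in\St_{q,K}$, $\alpha,\beta\in(0,1]$ and $0<\eps\leq c\,\Phi(\alpha,\beta)$. If $\pi(L_k(Q),L_\infty(Q))\leq\eps$ for some integer $k\geq1$, then
\[
Q\Big\{\sup_{n\geq k/\eps}d_\psi(m_n,\ups)>\alpha\Big\}\leq\beta.
\]
\end{theorem}
\begin{proof}
Constants now depend on $d,p,q,K$. By the scaling of $\Phi$, it suffices to assume $\eps\leq\Phi(\alpha,\beta)/2$ and to prove the conclusion with $5\alpha$ and $C\beta$ in place of $\alpha$ and $\beta$.

Put $A\triangleq\beta^{-1/q}$, so that $A^2\eps\leq\alpha^2\beta$. With $g(t)\triangleq A^2e^{-t/A}$, define
\[
D(\mu|\nu)\triangleq H(\varphi_\mu|\varphi_\nu)+\big[g(\mu\psi)-g(\nu\psi)-g'(\nu\psi)(\mu\psi-\nu\psi)\big].
\]
Both summands are non-negative and convex in $\mu$. Since $g''\geq e^{-2}$ on $[0,2A]$, the bracket is at least $e^{-2}\alpha^2/2$ whenever $\nu\psi\leq A$ and $|\mu\psi-\nu\psi|>\alpha$. Together with Lemma \ref{le:J}(i), this gives $c_1>0$ such that
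\begin{equation}\label{eq:coercive}
\nu\psi\leq A,\quad D(\mu|\nu)\leq c_1\alpha^2\quad\Longrightarrow\quad\pi(\mu,\nu)\leq\alpha,\quad|\mu\psi-\nu\psi|\leq\alpha.
\end{equation}

Recall that $(\ups,m_k)$ is a martingale pair. The bracket in $D(m_k|\ups)$ therefore has expectation $\E g(m_k\psi)-\E g(\ups\psi)$. On $[0,\infty)$ the function $g$ is $A$-Lipschitz with values in $[0,A^2]$, so by Strassen's theorem this difference is at most $2A^2\eps$. Proposition \ref{pr:entropy} now gives
\[
\E D(m_k|\ups)\leq C\eps/\alpha+C\eps\log(K/\eps)+2A^2\eps\leq C\alpha^2\beta.
\]
To check the logarithmic term, put $s\triangleq\min\{\alpha,\beta^{2/q}\}$, so that $\Phi(\alpha,\beta)=\alpha^2\beta s\geq s^{3+q/2}$. As $t\log(eK/t)$ increases on $(0,1]$, we have $\eps\log(K/\eps)\leq\alpha^2\beta\,s\log(eKs^{-3-q/2})\leq C\alpha^2\beta$.

By convexity and the invariance of $\ups$,
\[
D(m_{jk}|\ups)\leq\frac1j\sum_{i=0}^{j-1}D(m_k|\ups)\circ\Sigma^{ik},\qquad j\geq1.
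\]
By the maximal ergodic inequality for $\Sigma^k$, the supremum over $j$ of these averages exceeds $c_1\alpha^2$ with probability at most $\E D(m_k|\ups)/(c_1\alpha^2)\leq C\beta$. Also $Q\{\ups\psi>A\}\leq KA^{-q}=K\beta$, by the inequalities of Markov and Jensen. Off these two events, \eqref{eq:coercive} yields
\[
\pi(m_{jk},\ups)\leq\alpha,\qquad|m_{jk}\psi-\ups\psi|\leq\alpha\qquad\text{for all }j\geq1.
\]

Finally, let $n\geq k/\eps$ and $j\triangleq\lfloor n/k\rfloor$. Then $\pi(m_n,m_{jk})\leq k/n\leq\eps\leq\alpha$ and
\[
(1-\eps)\,m_{jk}\psi\leq m_n\psi\leq(1+\eps)\,m_{(j+1)k}\psi.
\]
Off the two events we obtain $|m_n\psi-\ups\psi|\leq\alpha+2A\eps\leq3\alpha$, and so $d_\psi(m_n,\ups)\leq5\alpha$.
\end{proof}

\section{Asymptotic stability}\label{sec:stab}

We begin with the exact form of \eqref{eq:ffv}, valid on every Polish space.

\begin{theorem}[Exact asymptotic stability]\label{th:exact}
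Let $P,R\in\St$, let $\Gamma\preceq L_\infty(R)$, and let $\tau$ be $\psi$-continuous. For every sequence $Q_n\to R$ in $\St$ with $L_\infty(Q_n)\to\Gamma$,
\[
\limsup_{n\to\infty}\ \pi(P\circ\tau_n^{-1},Q_n\circ\tau_n^{-1})\leq\max_{\Gamma\preceq\Lambda\preceq L_\infty(R)}\pi\big(L_\infty(P)\circ\tau^{-1},\Lambda\circ\tau^{-1}\big),
\]
and equality holds for some such sequence.
\end{theorem}
\begin{proof}
The set of admissible $\Lambda$ contains $\Gamma$ and is compact by Lemma \ref{le:order}. The map $\Lambda\mapsto\Lambda\circ\tau^{-1}$ is continuous, so the maximum exists, and $P\circ\tau_n^{-1}\to L_\infty(P)\circ\tau^{-1}$. For the inequality, apply Theorem \ref{th:interval}(i) along a subsequence that realizes the limit superior. For equality, apply Theorem \ref{th:interval}(ii) to a maximizer.
\end{proof}

\begin{remark}
Take $R=P_\theta$ and $\Gamma=L_\infty(P_\theta)$. By Lemma \ref{le:order}(ii) the interval is a single point, and the bound is the Prohorov distance between the laws of $\tau(\ups)$ and $\tau(\ups\circ\theta^{-1})$. If $\tau$ has modulus $\kappa$, this distance is at most $\kappa(\Vert\theta\Vert_{P,\kappa})$, as observed in \cite{ffv}. So \eqref{eq:ffv} is the case of the constant sequence $Q_n=P_\theta$.
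\end{remark}

\begin{corollary}[Qualitative robustness]\label{co:hampel}
Let $P\in\St$, and consider the property
\begin{equation}\label{eq:robust}
\lim_{j\to\infty}\ \sup_{n\geq1}\ \pi(P\circ\tau_n^{-1},Q_j\circ\tau_n^{-1})=0.
\end{equation}

{\rm(i)} A given sequence $Q_j\to P$ in $\St$ satisfies \eqref{eq:robust} for all $\psi$-continuous $\tau$ if and only if $L_\infty(Q_j)\to L_\infty(P)$.

{\rm(ii)} A given $\psi$-continuous $\tau$ satisfies \eqref{eq:robust} for all $Q_j\to P$ in $\St$ if and only if it is constant on the convex hull of the support of $L_\infty(P)$. This is always the case when $P$ is ergodic.
\end{corollary}
\begin{proof}
Put $\Pi\triangleq L_\infty(P)$. For fixed $n$ the distance in \eqref{eq:robust} tends to zero. If \eqref{eq:robust} fails, it therefore fails along some $n_j\to\infty$, and Theorem \ref{th:interval}(i) gives limit points $\Gamma\preceq\Lambda\preceq\Pi$ with $\Lambda\circ\tau^{-1}\neq\Pi\circ\tau^{-1}$.

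(i) If $L_\infty(Q_j)\to\Pi$, then $\Gamma=\Lambda=\Pi$ by Lemma \ref{le:order}(ii), so \eqref{eq:robust} cannot fail. For the converse, let $\tau$ be the identity of $\M$ and let $n\to\infty$.

(ii) Let $(M,N)$ be a martingale pair with $N\sim\Pi$. Apply the strong law to copies of $N$ that are independent given $M$. It shows that $M$ is a.s.\ a limit in $\M$ of convex combinations of points of the support of $\Pi$. If $\tau$ is constant on these combinations, it follows that $\Lambda\circ\tau^{-1}=\Pi\circ\tau^{-1}$ for all $\Lambda\preceq\Pi$, and \eqref{eq:robust} holds.

Conversely, if \eqref{eq:robust} always holds, then Theorem \ref{th:interval}(ii) shows that $\Lambda\circ\tau^{-1}$ is the same for all $\Lambda\preceq\Pi$. The point mass at the barycentre is one such $\Lambda$, so this common law is a point mass $\delta_t$. Let $h:\M\to[0,1]$ be Borel with $\Pi h>0$. Let $N\sim\Pi$, and let $F$ be an event of conditional probability $h(N)$ given $N$. The law of $\E[N|1_F]$ is $\preceq\Pi$ and has an atom at
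\[
b_h\triangleq\frac1{\Pi h}\int\nu\,h(\nu)\,\Pi(d\nu).
\]
Hence $\tau(b_h)=t$. Given a convex combination $\sum_i\lambda_i\nu_i$ of points of the support, take $h$ proportional to $\sum_i\lambda_i1_{U_i}/\Pi(U_i)$, where $U_i$ is a ball around $\nu_i$. As the balls shrink, $b_h\to\sum_i\lambda_i\nu_i$ in $\M$, and so $\tau(\sum_i\lambda_i\nu_i)=t$.
\end{proof}

By part (i), a bound that is uniform in $n$ and covers all statistics must involve the law of $\ups$. It must also involve finite-dimensional distributions: fair coin tosses and an alternating binary sequence with random phase have the same $\ups$ but different laws of $m_2$. Our main theorem needs only these two kinds of information.

\begin{theorem}[Uniform stability]\label{th:uniform}
Assume \eqref{eq:E}. There is $c>0$, depending only on $d,p,q,K$, with the following property. Let $P\in\St_{q,K}$, $\alpha,\beta\in(0,1]$ and $0<\eps\leq c\,\Phi(\alpha,\beta)$. Choose any $k$ with $\pi(L_k(P),L_\infty(P))\leq\eps$, and put $n_0\triangleq\lceil k/\eps\rceil$. If $Q\in\St_{q,K}$ satisfies
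\begin{equation}\label{eq:close}
\pi_{n_0}(P,Q)\leq\eps,\qquad\pi(L_\infty(P),L_\infty(Q))\leq\eps,
\end{equation}
then there is a coupling of $\xi\sim P$ and $\xi'\sim Q$ whose empirical measures satisfy
\begin{equation}\label{eq:coupling}
\Pr\Big\{\sup_{n\geq1}d_\psi(m_n,m_n')>\alpha\Big\}\leq\beta.
\end{equation}
In particular, if $\tau$ has modulus $\kappa$ and $\beta=\kappa(\alpha)$, then
\begin{equation}\label{eq:uniform}
\sup_{n\geq1}\ \pi(P\circ\tau_n^{-1},Q\circ\tau_n^{-1})\leq\kappa(\alpha).
\end{equation}
\end{theorem}
\begin{proof}
Couple the first $n_0$ coordinates by Strassen's theorem, and complete the two sequences according to their conditional laws. Off an event of probability at most $\eps$,
\[
d_\psi(m_n,m_n')\leq2\eps\qquad\text{for all }n\leq n_0.
\]
In particular $\pi(L_k(P),L_k(Q))\leq2\eps$, and the triangle inequality gives $\pi(L_k(Q),L_\infty(Q))\leq4\eps$.

If $c$ is small enough, Theorem \ref{th:rate} applies to both $P$ and $Q$ with $(\alpha/5,\beta/3,4\eps)$ in place of $(\alpha,\beta,\eps)$. Off a further event of probability at most $2\beta/3$, both $d_\psi(m_n,m_{n_0})$ and $d_\psi(m'_n,m'_{n_0})$ are then at most $2\alpha/5$ for all $n\geq n_0$. Thus $\sup_nd_\psi(m_n,m_n')\leq4\alpha/5+2\eps$, except with probability at most $2\beta/3+\eps$. For $c\leq1/10$ this gives \eqref{eq:coupling}, and \eqref{eq:uniform} follows by applying $\tau$.
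\end{proof}

Since $\Phi(\alpha,\alpha)=\alpha^{1/\gamma}$, the choice $\kappa(\alpha)=\alpha$ gives \eqref{eq:intro}. We now show that the threshold $\Phi$ is optimal up to a constant factor, however large $n_0$ is taken, and even for transformations of the data.

\begin{theorem}[Sharpness]\label{th:sharp}
Assume \eqref{eq:E}, with $\psi$ Lipschitz on the unit ball; for instance, $\psi(x)=(1+|x|)^p$. There are $C$ and $K$, depending only on $\psi$ and $q$, with the following property. For all $\alpha,\beta\in(0,1/40]$ there exist $P\in\St_{q,K}$ and continuous maps $\theta_n:E\to E$ with $P_{\theta_n}\in\St_{q,K}$ such that:

{\rm(i)} for every $n_0$, both $\Vert\theta_n\Vert_P$ and $\pi_{n_0}(P,P_{\theta_n})$ are at most $C\,\Phi(\alpha,\beta)$ for all large $n$;

{\rm(ii)} for large $n$, no coupling of $P$ and $P_{\theta_n}$ satisfies \eqref{eq:coupling};

{\rm(iii)} for every concave modulus $\kappa$ with $\kappa(\alpha)=\beta$, some real-valued $\tau$ with modulus $\kappa$ satisfies $\pi(P\circ\tau_n^{-1},P_{\theta_n}\circ\tau_n^{-1})>\kappa(\alpha)$ for all large $n$.
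\end{theorem}

In view of Theorem \ref{th:interval}, we need an interval of the convex order whose endpoints are close but which contains a distant law. The two terms of the minimum in $\Phi$ come from two different constructions.

\begin{proposition}\label{pr:example}
Under the assumptions of Theorem \ref{th:sharp}, there are finitely supported laws $\Gamma\preceq\Lambda\preceq\Pi$, carried by finitely supported measures, and a finite set $\mathcal A\subset\M$, such that $\int\mu(\psi^q)\,\Pi(d\mu)\leq C$ and
\[
\pi(\Gamma,\Pi)\leq C\,\Phi(\alpha,\beta),\qquad\Lambda(\mathcal A)\geq2\beta,\qquad d_\psi(\mathcal A,\operatorname{supp}\Pi)\geq5\alpha.
\]
\end{proposition}
\begin{proof}
For an integer $\ell\geq1$, let $O$ be the set of the $2\ell$ odd integers in $(-2\ell,2\ell)$. Define measures on $\mathbb Z$ by
\[
\mathsf o\triangleq2\ell\sum_{j\in O}\delta_j,\qquad\mathsf e\triangleq\ell\sum_{j\in O}(\delta_{j-1}+\delta_{j+1}),\qquad\mathsf c\triangleq\delta_0,\qquad\mathsf s\triangleq\tfrac12(\delta_{-4\ell}+\delta_{4\ell}).
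\]
All four are centred, and $\mathsf o$ and $\mathsf e$ have mass $4\ell^2$. The potentials $u_\rho(t)\triangleq\int|t-j|\,\rho(dj)$ satisfy
\[
0\leq u_{\mathsf e}(t)-u_{\mathsf o}(t)=2\ell\sum_{j\in O}(1-|t-j|)_+\leq(4\ell-|t|)_+=u_{\mathsf s}(t)-u_{\mathsf c}(t).
\]
On a finite set, a convex function is an affine function plus a non-negative combination of functions $|t-\cdot|$. Hence $\mathsf e+\mathsf c$, $\mathsf o+\mathsf s$ and $\mathsf e+\mathsf s$ increase in the convex order of the line, and consecutive ones have a martingale coupling \cite[Theorem 8]{str}.

For $x\in E$, let $\rho^x$ be the image of $\rho$ under the affine map
\[
j\mapsto\mu_{j,x}\triangleq\Big(\frac12-\frac j{8\ell}\Big)\delta_0+\Big(\frac12+\frac j{8\ell}\Big)\delta_x\in\M,\qquad|j|\leq4\ell.
\]
For any finite measure $B$ on $\M$, with $w$ the normalizing constant, we obtain
\[
\Gamma\triangleq w(\mathsf e^x+\mathsf c^x+B)\ \preceq\ \Lambda\triangleq w(\mathsf o^x+\mathsf s^x+B)\ \preceq\ \Pi\triangleq w(\mathsf e^x+\mathsf s^x+B).
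\]
Put $\mathcal A\triangleq\{\mu_{j,x}:j\in O\}$, so that $\Lambda(\mathcal A)\geq4\ell^2w$. It remains to choose $\ell$, $x$ and $B$.

\smallskip\noindent\emph{Case $\beta^{2/q}\leq\alpha$.} Let $\ell\triangleq\lceil\beta^{-1/q}/\alpha\rceil$. Since $\psi$ is continuous and unbounded, we can choose $x$ with $\psi(x)=\psi(0)+40\ell\alpha$. Let $B$ be the multiple of the point mass at $\mu_{-4\ell,x}=\delta_0$ for which $w=\beta/(2\ell^2)$. This is possible because $(4\ell^2+1)w\leq3\beta<1$. Then $\Lambda(\mathcal A)\geq2\beta$, and comparison in total variation gives $\pi(\Gamma,\Pi)\leq w\leq\alpha^2\beta^{1+2/q}$.

The law $\Pi$ charges only measures $\mu_{j,x}$ with $j$ even, and $\mu_{j,x}\psi$ is affine in $j$ with slope $5\alpha$. This gives the separation. The moment is at most $\psi(0)^q+3\beta(\psi(0)+80\beta^{-1/q})^q\leq C$.

\smallskip\noindent\emph{Case $\alpha<\beta^{2/q}$.} Take $x$ with $|x|=10\alpha$, and put
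\[
\ell\triangleq\Big\lfloor\frac1{40\alpha}\Big\rfloor,\qquad L\triangleq\Big\lfloor\frac{\ell^2}{2\beta}\Big\rfloor,\qquad B\triangleq\sum_{i=0}^{L-1}(\mathsf c+\mathsf s)^{ix/L}.
\]
Then $1/w=4\ell^2+1+2L\leq2\ell^2/\beta$, so $\Lambda(\mathcal A)\geq2\beta$. The moment is bounded because all atoms lie in the unit ball. Consider the following list of laws on $\M$:
\[
\mathsf c^x,\ \mathsf c^{(L-1)x/L},\ \dots,\ \mathsf c^0,\ \mathsf s^0,\ \dots,\ \mathsf s^{(L-1)x/L},\ \mathsf s^x.
\]
We have $\mathsf c^0=\mathsf s^0$, since $\mu_{j,0}=\delta_0$ for every $j$. Any other two consecutive members can be coupled, by using the same $j$, at $d_\psi$-distance at most $C|x|/L\leq C\alpha^3\beta$. Now $\mathsf c^x+B$ is the sum of all members but the last, and $\mathsf s^x+B$ is the sum of all but the first. Moving each member to its successor shows that $\pi(\Gamma,\Pi)\leq C\alpha^3\beta$.

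For the separation, let $\mu=\mu_{j,x}\in\mathcal A$. A point of the support of $\Pi$ has the form $\nu=\mu_{j',y}$, with $j'$ even and $y$ on the segment $[0,x]$. If $|y|\leq5\alpha$, then $\nu$ does not charge the open ball of radius $5\alpha$ around $x$, whereas $\mu\{x\}\geq1/4>5\alpha$. If $|y|>5\alpha$, then the open ball of radius $5\alpha$ around $0$ contains no non-zero atom of $\mu$ or $\nu$, and $|\mu\{0\}-\nu\{0\}|\geq1/(8\ell)\geq5\alpha$. In both situations $\pi(\mu,\nu)\geq5\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Write $\Phi\triangleq\Phi(\alpha,\beta)$, and take $\Gamma,\Lambda,\Pi,\mathcal A$ from Proposition \ref{pr:example}. The law $R\triangleq\int\nu^{\otimes\mathbb N}\,\Pi(d\nu)$ has $L_\infty(R)=\Pi$. Let $Q_n$ be given by Theorem \ref{th:interval}(ii). All these laws have the same marginal, which is carried by a finite set $E_0$.

We realize every $Q_n$ as a transform of a single sequence, by storing the necessary information in a very small displacement of each observation. Couple $G\sim\Gamma$ and $N\sim\Pi$ so that $\Pr\{d_\psi(G,N)>C\Phi\}\leq C\Phi$. Given $(G,N)$, draw independent sequences $\zeta^0\sim N^{\otimes\mathbb N}$ and $\zeta^n\sim Q_n[\,\cdot\,|\ups=G]$, $n\geq1$. These sequences are jointly stationary. Fix a unit vector $v$ and a continuous injection $\iota:E_0^{\mathbb N}\to[0,1]$, and let $P$ be the law of the sequence
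\[
\xi_i\triangleq\zeta_i^0+\eta\,\iota(\zeta_i^1,\zeta_i^2,\dots)\,v.
\]
Here $\eta>0$ is smaller than the distance between any two points of $E_0$, and so small that $|\xi_i-\zeta_i^0|+|\psi(\xi_i)-\psi(\zeta_i^0)|\leq\Phi/2$ always.

The map $(\zeta_i^0,\zeta_i^1,\dots)\mapsto\xi_i$ is a continuous injection of a compact space, so its inverse is continuous. By Tietze's theorem there are continuous maps $\theta_n$ with $\theta_n(\xi_i)=\zeta_i^n$, and then $P_{\theta_n}=Q_n$. The moment bounds follow from Proposition \ref{pr:example}. Almost surely, $d_\psi(\ups,N)\leq\Phi$ and $\ups\circ\theta_n^{-1}=G$. Also $\pi_{n_0}(P,R)\leq\Phi/2$ and $\pi_{n_0}(R,Q_n)\to0$. This proves (i).

Since $\Phi\leq\alpha$, we have $d_\psi(\ups,\mathcal A)\geq4\alpha$ $P$-a.s. On the other hand, $L_n(Q_n)\to\Lambda$ and $\Lambda(\mathcal A)\geq2\beta$. For all large $n$ it follows that
\begin{equation}\label{eq:gap}
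Q_n\{d_\psi(m_n,\mathcal A)\leq\alpha\}>P\{d_\psi(m_n,\mathcal A)\leq3\alpha\}+\tfrac32\beta.
\end{equation}
This is incompatible with \eqref{eq:coupling}, which proves (ii).

A concave modulus is subadditive, so $\tau(\mu)\triangleq\kappa\big((d_\psi(\mu,\mathcal A)-\alpha)_+\big)$ has modulus $\kappa$. Inequality \eqref{eq:gap} reads $Q_n\{\tau_n=0\}>P\{\tau_n\leq\kappa(2\alpha)\}+3\beta/2$. The distance in (iii) is therefore at least $\min\{\kappa(2\alpha),3\beta/2\}>\kappa(\alpha)$.
\end{proof}

\begin{remark}
Take $q=1$ and let $\kappa$ be the identity. For each fixed $\theta$ with $\Vert\theta\Vert_P\leq\eps$, inequality \eqref{eq:ffv} bounds the limiting effect on the estimators by $\eps$. Theorem \ref{th:sharp} shows that the effect can nevertheless be of order $\eps^{1/5}$ at arbitrarily large sample sizes, for transformations satisfying \eqref{eq:close}. Theorem \ref{th:uniform} shows that under \eqref{eq:close} it cannot be of larger order.
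\end{remark}

\section{Concluding Remarks}

When $P$ is exchangeable, $L_\infty(P)$ is the prior in de Finetti's representation. Theorem \ref{th:interval} then says that stationary data may follow the model as closely as we like on any fixed window, while the law of their long-run distribution is an arbitrary law below the prior in the convex order. If the prior has full support, Corollary \ref{co:hampel} shows that among $\psi$-continuous statistics only the constants are robust against all such perturbations. Once the law of $\ups$ is controlled as well, every $\psi$-continuous statistic is robust.

Theorems \ref{th:interval} and \ref{th:exact} and Corollary \ref{co:hampel} hold on every Polish space. The rates in Theorems \ref{th:rate} and \ref{th:uniform} use the Euclidean structure through Lemma \ref{le:J}. Their exponents do not depend on the dimension, but our constants do, and we claim no rate in infinite dimension.

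\end{document}
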